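\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{\bf On the removal of the boundary springs in a non-linear model of plates: the stiffness of a free rim}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article studies the non-linear Kirchhoff-Love plate when the boundary springs that keep its energy bounded below are weakened or removed. The plate is clamped outside and has a hole, whose rim carries springs of stiffness $\eps$ and a large compressive dead load of size $\lambda$. For a non-convex hole under uniform pressure, the minimal energy is of order $-\lambda^2/\eps$. For every convex hole, with no regularity assumption, we determine its order uniformly in $\eps\in[0,1]$, in terms of the angle under which the hole is seen from the distance $\lambda^{-1/2}$. Without springs this order lies between $-\lambda^{5/2}$ and $-\lambda^{7/2}$. Both extreme cases are characterized, and every intermediate exponent occurs. The main tool is a convex Airy function built from a Muckenhoupt weight. The last section gives the exact limit for a smooth hole of positive curvature, whose rim acts as a non-linear spring with an energy of power $5/3$.
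\end{abstract}

\section{Introduction}

In this article we determine how much stiffness the free edge of a Kirchhoff-Love (F\"oppl-von K\'arm\'an) plate keeps under a large compressive load.

Our starting point is the work of F.S. Botelho \cite{Bo}, who obtains minimizers for partially clamped plates, under in-plane loads of any size, by placing weak springs on the unclamped boundary. His argument adds a large uniform tension to an equilibrated stress, and the springs absorb the resulting boundary traction. This suggests a question. \emph{What takes over from the springs when they are weakened or removed, and how stiff is it?} We answer it for a clamped plate with one hole.

Without springs, existence is known for small in-plane loads \cite{CD} and, for totally clamped plates, for all loads \cite{Ra}. Maddalena, Percivale and Tomarelli \cite{MPT} gave partially clamped plates whose energy is unbounded below. The closest result to ours is due to Giang and Mardare \cite{GM}. They prove that minimizers exist for all loads when no non-zero admissible displacement has zero membrane strain. Mere existence for a convex hole is within reach of their theorem, but its proof is by contradiction and does not estimate the energy. Boundary layers under large edge thrust have been studied for radially symmetric solutions \cite{FS,Br} and along the free sides of a rectangle \cite{MC}. We know of no earlier energy law for global minimizers with a loaded free edge of general shape.

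Let $-E$ be the minimal energy, $\lambda$ the size of the load and $\eps$ the stiffness of the springs. The uniform tension of \cite{Bo} gives $E\le C\lambda^2/\eps$, and we show that this is optimal for every non-convex hole. Our main result, Theorem \ref{main}, states that for every convex hole under compression
$$E\asymp\lambda^2\int_{\Gamma_\ell}\frac{ds}{\eps+\alpha^4/\ell},\qquad \ell=\lambda^{-1/2}.$$
Here $\Gamma_\ell$ is the curve at distance $\ell$ from the hole, and $\pi-\alpha(x)$ is the angle under which the hole is seen from $x$. Thus a circular rim is worth springs of stiffness $\lambda^{-1/2}$, and a polygonal rim only springs of stiffness $\lambda^{-3/2}$. Theorem \ref{cases} describes the whole range of behaviours, and Theorem \ref{limit} gives the exact constant for smooth holes of positive curvature.

Several ideas are borrowed. Stabilization by a positive self-stress is familiar for frameworks \cite{CW}, and Airy functions with a semidefinite Hessian are classical for unilateral materials \cite{GG}. Our covering by nearly flat arcs is a planar relative of the cap coverings in \cite{BL}. The new step is a self-stress whose norm has the optimal order for an arbitrary convex hole.

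We now describe the primal problem. Let $\Omega_0\subset\R^2$ be a bounded Lipschitz domain and let $K\subset\Omega_0$ be the closure of a Lipschitz Jordan domain. The middle surface of the plate is $\Omega=\Omega_0\setminus K$ and the rim is $\Gamma=\partial K$. The unit normal $n$ on $\Gamma$ points \emph{into the plate}. The in-plane displacement $u$ and the deflection $w$ belong to
$$U=\{(u,w)\in W^{1,2}(\Omega;\R^2)\times W^{2,2}(\Omega)\;:\;u=0,\ w=0,\ \nabla w=0\text{ on }\partial\Omega_0\},$$
and are extended by zero outside $\Omega_0$. The membrane strain is
$$\gamma=e(u)+\tfrac12\nabla w\otimes\nabla w,\qquad e(u)=\tfrac12(\nabla u+\nabla u^T).$$
The constitutive tensors act on a symmetric matrix $X$ by
$$HX=\frac{Y}{1-\nu^2}\big((1-\nu)X+\nu(\tr X)\Id\big),\qquad hX=D\big((1-\nu)X+\nu(\tr X)\Id\big),$$
where $Y,D>0$ and $|\nu|<1$. The work of the loads is
$$F(u,w)=\int_\Omega(f\cdot u+f_3w)\,dx+\int_\Gamma(g\cdot u+g_3w)\,ds,$$
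with $f,f_3,g,g_3$ fixed and bounded. The pressure on the rim is $p=g\cdot n$. For $\lambda\ge1$ and $0\le\eps\le1$ the potential energy is
$$J(u,w)=\frac12\int_\Omega\big(H\gamma:\gamma+h\nabla^2w:\nabla^2w\big)\,dx+\eps\int_\Gamma|u|^2\,ds-\lambda F(u,w),$$
and we set
$$E(\lambda,\eps)=-\inf_UJ\in[0,\infty].$$

Finally, $\|\cdot\|$ is the norm of $L^2(\Omega)$, and $\langle G\rangle_A$ is the mean of $G$ over an interval $A$. Positive constants $c,C,C_0,\dots$ may depend on the plate and on $F$, but never on $\lambda$, $\eps$ or the length $\ell$. We write $a\asymp b$ for $ca\le b\le Ca$.

\section{On the need for springs at a non-convex hole}

This section shows that the uniform tension gives the right order whenever the hole is not convex. We first collect some facts used throughout.

\begin{remark}\label{basic}\rm
The divergence theorem gives
\begin{equation}\label{trace}
\tfrac12\|\nabla w\|^2=\int_\Omega\tr\gamma\,dx+\int_\Gamma u\cdot n\,ds .
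\end{equation}
If $\phi\in C^\infty(\overline\Omega)$ and $\nabla\phi=0$ on $\Gamma$, then $N=\cof\nabla^2\phi$ is divergence free and $Nn=0$ on $\Gamma$. Hence $\int_\Omega N:e(u)\,dx=0$, that is,
\begin{equation}\label{airy}
\frac12\int_\Omega N\nabla w\cdot\nabla w\,dx=\int_\Omega N:\gamma\,dx .
\end{equation}
The Poincar\'e-Sobolev and trace inequalities for fields of bounded deformation on a Lipschitz domain \cite{TS,Ba} give, since $u=0$ on $\partial\Omega_0$,
\begin{equation}\label{bd}
\|u\|+\|u\|_{L^1(\Gamma)}\le C\|e(u)\|_{L^1(\Omega)}\le C(\|\gamma\|+\|\nabla w\|^2).
\end{equation}
As also $\|w\|_{W^{1,2}}\le C\|\nabla w\|$, it follows that
\begin{equation}\label{low}
J\ge c(\|\gamma\|^2+\|\nabla^2w\|^2)+\eps\|u\|_{L^2(\Gamma)}^2-C\lambda(1+\|\gamma\|+\|\nabla w\|^2).
\end{equation}
Suppose $\|\gamma\|$ and $\|\nabla^2w\|$ are bounded on $\{J\le0\}$. Then this set is bounded in $U$, by the inequalities of Poincar\'e and Korn. The compact embedding $W^{2,2}\subset W^{1,4}$ makes $J$ weakly lower semicontinuous, so $J$ has a minimizer.
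\end{remark}

\begin{thm}\label{nonconvex}
For any hole and any $\eps\in(0,1]$, the functional $J$ has a minimizer and $E(\lambda,\eps)\le C\lambda^2/\eps$. Assume in addition that $K$ is not convex and that $F(u,w)=\int_\Gamma u\cdot n\,ds$. Then there is $\lambda_0$ such that, for $\lambda\ge\lambda_0$,
$$E(\lambda,\eps)\asymp\lambda^2/\eps\quad(0<\eps\le1),\qquad E(\lambda,0)=\infty .$$
\end{thm}

\begin{proof}
The first part is a quantitative form of the argument in \cite{Bo}. By (\ref{trace}), $\|\nabla w\|^2\le C(\|\gamma\|+\|u\|_{L^2(\Gamma)})$. We insert this in (\ref{low}) and use Young's inequality and Remark \ref{basic}.

For the second part we fold a flap, as in the examples of \cite{MPT}. A closed, connected and locally convex subset of $\R^2$ is convex \cite{Ti}. So in some Lipschitz chart contained in $\Omega_0$, the set $K$ is the subgraph of a function $\psi$ which is not concave. There are then an affine function $l$ and an interval $(a_1,a_2)$ such that $l>\psi$ in the interval and $l=\psi$ at its ends. On
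$$\{a_1<x_1<a_2,\ \psi(x_1)<x_2<l(x_1)\}\subset\Omega$$
put $z=l(x_1)-x_2$, $w=\sqrt t\,z^2$ and $u=-\frac23tz^3\nabla z$, with $t>0$. Extend both fields by zero. Then $(u,w)\in U$ and $\gamma=0$, so that $F=\frac12\|\nabla w\|^2=ct$ by (\ref{trace}). Therefore $J\le Ct+C\eps t^2-c\lambda t$, and we minimize in $t$.
\end{proof}

\section{An auxiliary result in convex geometry}

From here on $K$ is convex. This section introduces the geometric quantities that govern the energy.

Let $n_\varphi=(\cos\varphi,\sin\varphi)$. For $x\notin K$ let $\Pi x$ be the nearest point of $K$, and write $x=\Pi x+d(x)n_{\theta(x)}$, where $d$ is the distance to $K$. The level sets $\Gamma_r=\{d=r\}$, $r>0$, are convex $C^{1,1}$ curves. They correspond to one another along the normal rays $r\mapsto x_r=\Pi x+rn_{\theta(x)}$, and
\begin{equation}\label{steiner}
ds_r=ds+r\,d\theta,\qquad dx=ds_r\,dr,
\end{equation}
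where $ds_r$ and $ds$ are the length elements of $\Gamma_r$ and $\Gamma$. Define
$$\delta_\varphi(x)=\min_{y\in K}\,(x-y)\cdot n_\varphi,\qquad A(x)=\{\varphi:\delta_\varphi(x)>0\}.$$
Modulo $2\pi$, the set $A(x)$ is an open interval which contains $\theta(x)$ and lies within $\pi/2$ of it. Its length $\alpha(x)$ is $\pi$ minus the angle under which $K$ is seen from $x$. On $A(x)$ the function $\varphi\mapsto\delta_\varphi(x)$ is concave, being a minimum of positive sinusoids, and its maximum is $d(x)$. For $0<\ell\le1$ we set
$$R(x)=\frac{d(x)}{\alpha(x)^2},\qquad \CC(\ell,\eps)=\int_{\Gamma_\ell}\frac{ds_\ell}{\eps+\alpha^4/\ell}.$$

We also need a discrete description. Starting anywhere on $\Gamma_\ell$, lay down consecutive closed arcs $I_1,\dots,I_q$, of lengths $L_i$ and turning angles $\alpha_i$, such that
$$L_i\alpha_i=\ell ,$$
and stop as soon as they cover $\Gamma_\ell$. Only $I_q$ and $I_1$ can overlap. By (\ref{steiner}), $L_i\ge\ell\alpha_i$, so $\alpha_i\le1$. Let $\Theta_i$ be the interval of normal angles of $I_i$. Modulo $2\pi$, these intervals cover almost every angle once or twice. Define
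$$R_i=\frac{L_i}{\alpha_i},\qquad\rho=\sum_iR_i\mathbf 1_{\Theta_i},\qquad\bar R=\Big(\frac\ell\eps\Big)^{1/2},\qquad Q=\sum_iL_i\min(R_i,\bar R)^2 .$$
Here $\rho$ is regarded as $2\pi$-periodic, and $\bar R=\infty$ if $\eps=0$. Lastly, let $d_0=1+\operatorname{diam}\Omega_0$, and let $3A$ be the interval concentric with $A$ and three times as long.

\begin{thm}\label{geom}
With these definitions the following statements hold.

{\rm(a)} $\CC(\eta\ell,\eps)\le\eta^{-3}\CC(\ell,\eps)$ for $0<\eta\le1$.

{\rm(b)} For every $2\pi$-periodic $G\ge0$ and every $r>0$,
$$\int_{\Gamma_r}\frac{1}{R(x)}\essinf_{A(x)}G\;ds_r\le4\pi\int_0^{2\pi}G\,d\varphi .$$

{\rm(c)} If $x\in I_i$, $\varphi\in\Theta_i$ and $r\ge\ell$, then $\delta_\varphi(x_r)>(r-\ell)/2$. In particular $\Theta_i\subset A(x_r)$.

{\rm(d)} We have $Q\ge c\min(1,\bar R)^2$ and
\begin{equation}\label{sum}
\CC(\ell,\eps)\asymp\frac Q\ell\asymp\sum_i\frac{L_i}{\eps+\ell^3L_i^{-4}}\ge\frac{c}{\eps+\ell}.
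\end{equation}

{\rm(e)} There is $C_0\ge1$ such that $R(x)\le C\langle\rho\rangle_{3A(x)}$ whenever $C_0\ell\le d(x)\le d_0$.
\end{thm}

\begin{proof}
(a) Choose coordinates with $\Pi x=0$ and $n_{\theta(x)}=(0,1)$. The direction $(t,1)$ belongs to $A(x_r)$ exactly when $\max_{y\in K}(ty_1+y_2)<r$. This maximum is convex in $t$ and vanishes at $t=0$. So if $(t,1)$ belongs to $A(x_\ell)$, then $(\eta t,1)$ belongs to $A(x_{\eta\ell})$. The concavity of the arctangent on $[0,\infty)$ gives $\alpha(x_{\eta\ell})\ge\eta\alpha(x_\ell)$. It remains to note that $ds_{\eta\ell}\le ds_\ell$.

(b) Along $\Gamma_r$, the derivative of the affine function $\delta_\varphi$ has modulus $|\sin(\varphi-\theta(x))|$. Its positive part rises from $0$ to $r$ and returns to $0$, so it has total variation $2r$. By Fubini's theorem,
$$\int_{\Gamma_r}\int_{A(x)}G(\varphi)|\sin(\varphi-\theta(x))|\,d\varphi\,ds_r=2r\int_0^{2\pi}G\,d\varphi .$$
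The claim follows from $\int_{A(x)}|\sin(\varphi-\theta(x))|\,d\varphi\ge\alpha(x)^2/(2\pi)$.

(c) At a point of $I_i$ with normal $n_\varphi$ we have $\delta_\varphi=\ell$. Hence $\delta_\varphi(x)\ge\ell-L_i\sin\alpha_i>0$. Along the ray, $\delta_\varphi$ grows at a rate of at least $\cos1>1/2$.

(d) Since $\sum\alpha_i\le4\pi$, the arcs with $R_i\le|\Gamma|/(8\pi)$ have total length at most $|\Gamma|/2$. The other arcs give the lower bound for $Q$. Next,
$$\eps+\alpha_i^4/\ell=\eps+\ell^3L_i^{-4}=\ell(\bar R^{-2}+R_i^{-2}).$$
By (c), $\alpha\ge\alpha_i$ on $I_i$. So (\ref{sum}) follows once we show that $\alpha\le C\alpha_i$ on the middle half of $I_i$.

Let $x$ lie in this middle half, and let $z_\pm\in I_i$ be at arclength $L_i/4$ from $x$. In the frame of $\Gamma_\ell$ at $x$, the vectors $z_\pm-x$ have tangential components of opposite signs and of modulus at least $L_i/8$. Their normal components have modulus at most $\ell/4$. For $\varphi\in A(x)$,
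$$(z_\pm-x)\cdot n_\varphi=\delta_\varphi(z_\pm)-\delta_\varphi(x)<\ell .$$
Thus $|\sin(\varphi-\theta(x))|\le10\ell/L_i=10\alpha_i$, as required.

(e) Write $A(x)=(\varphi_-,\varphi_+)$ and $\alpha=\alpha(x)$. The support lines of $K$ with normals $n_{\varphi_\pm}$ pass through $x$ and touch $K$ at points $y_\pm$. The triangle $y_-xy_+$ has the angle $\pi-\alpha$ at $x$. Its bisector from $x$ ends in $K$ and has length at most $\frac12|y_+-y_-|\tan(\alpha/2)$. Since $K$ contains a disc and $d(x)\le d_0$, we have $\alpha\le\pi-c$. Moreover $|y_+-y_-|$ is at most the length of the part of $\Gamma_\ell$ with normal angles in $[\varphi_-,\varphi_+]$. Hence
$$d(x)\le C\alpha\sum_{\Theta_i\cap[\varphi_-,\varphi_+]\ne\emptyset}L_i .$$
If $\alpha_i\le\alpha$, then $\Theta_i$ lies in the closure of $3A(x)$, so these terms add up to at most $\int_{3A(x)}\rho$. Each remaining $\Theta_i$ covers at least a third of $3A(x)$. There are therefore at most six of them, and each has $L_i\le\ell/\alpha$. We obtain $d(x)\le C\alpha^2\langle\rho\rangle_{3A(x)}+C\ell$, and the last term is absorbed if $C_0$ is large.
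\end{proof}

\section{The construction of a self-stress}

Here we build the stress that replaces the uniform tension. It exerts no traction on the rim. It is uniformly positive outside a layer of width of order $\ell$, except above a part $\Gamma_b$ of the rim, which is left to the springs.

Let $M$ be the uncentred Hardy-Littlewood maximal operator on $\R$. We apply it to bounded $2\pi$-periodic functions $G\ge0$, and take integrals and measures over one period. We use that $M$ is bounded on $L^{6/5}$ and that
\begin{equation}\label{weak}
|\{MG>t\}|\le\frac Ct\int_{\{G>t/2\}}G ,
\end{equation}
see \cite[Chapter I]{St}. We also use the theorem of Coifman and Rochberg \cite{CR}: for $0<a<1$, the weight $W=(MG)^a$ satisfies
\begin{equation}\label{A1}
\langle W\rangle_A\le C\essinf_AW\quad\text{for every interval }A,
\end{equation}
with $C$ depending only on $a$.

\begin{thm}\label{stress}
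Let $K$ be convex. There are $\ell_0\in(0,1]$ and $C_1$ with the following property. For $0<\ell\le\ell_0$ and $0\le\eps\le1$ there exist a closed set $\Gamma_b\subset\Gamma$ and a convex function $\phi\in C^\infty(\R^2)$, vanishing on $K$, such that
$$\|\nabla^2\phi\|^2\le C\,\CC(\ell,\eps),\qquad|\Gamma_b|\le C\eps\,\CC(\ell,\eps),$$
and
$$\nabla^2\phi(x)\ge c\,\Id\quad\text{if }x\in\Omega,\ d(x)\ge C_1\ell,\ \Pi x\notin\Gamma_b .$$
\end{thm}

\begin{proof}
\emph{The weight.} Define
$$T=\min(M\rho,\bar R),\qquad V=\big(M(T^{5/2})\big)^{2/5},\qquad W=V^{9/4}.$$
Then $T\le V\le\bar R$ almost everywhere, and $W=(M(T^{5/2}))^{9/10}$ satisfies (\ref{A1}). The $L^{6/5}$ bound and (\ref{weak}) give
$$\int V^3\le C\int T^3=3C\int_0^{\bar R}t^2|\{M\rho>t\}|\,dt\le C\int\rho\min(\rho,\bar R)^2\le CQ .$$
Almost everywhere on $\{\rho\le\bar R\}$ we have $V^2\rho\le V^3$, and elsewhere $V^2\rho\le\bar R^2\rho$. Also $V^2\le\min(1,\bar R)^2+V^3$. With Theorem \ref{geom}(d), this yields
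$$\int V^2(\rho+1)\le CQ .$$
For $x\notin K$ put $v(x)=\essinf_{A(x)}V$. Then
\begin{equation}\label{two}
\int_{\Gamma_r}\frac{v^3}{R}\,ds_r\le CQ,\qquad\int_{\Gamma_r}v^2\,ds_r\le CQ\qquad(\ell\le r\le d_0).
\end{equation}
Indeed, the first bound is Theorem \ref{geom}(b) with $G=V^3$. By Theorem \ref{geom}(c) and (\ref{steiner}), the second integral is at most
$$\sum_i(L_i+r\alpha_i)\langle V^2\rangle_{\Theta_i}\le\int V^2(\rho+2r).$$

\emph{The Airy function.} Define
$$\Phi(x)=\int_0^{2\pi}W(\varphi)\big(\delta_\varphi(x)\big)_+^2\,d\varphi,\qquad\phi_0=\ell^{-3/7}\Phi^{4/7}.$$
The function $\Phi^{1/2}$ is convex, being a weighted $L^2$ norm of non-negative convex functions. Hence $\phi_0$ is convex on $\R^2$, and it vanishes on $K$. Outside $K$, the function $\Phi$ is positive and of class $C^2$, with
$$\nabla^2\Phi=2\int_{A(x)}W\,n_\varphi\otimes n_\varphi\,d\varphi .$$
The matrix $\int_{A(x)}n_\varphi\otimes n_\varphi\,d\varphi$ has eigenvalues $(\alpha\pm\sin\alpha)/2$. Together with (\ref{A1}) and the concavity of $\varphi\mapsto\delta_\varphi(x)$, this gives
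$$\Phi\asymp v^{9/4}\alpha d^2,\qquad c\,v^{9/4}\alpha^3\,\Id\le\nabla^2\Phi\le Cv^{9/4}\alpha\,\Id .$$
By the Cauchy-Schwarz inequality, $\nabla\Phi\otimes\nabla\Phi\le2\Phi\nabla^2\Phi$. Therefore
$$\tfrac4{49}\Phi^{-3/7}\nabla^2\Phi\le\nabla^2(\Phi^{4/7})\le\tfrac47\Phi^{-3/7}\nabla^2\Phi .$$
Substituting $\alpha^2=d/R$, we find that outside $K$
\begin{equation}\label{hess}
\phi_0\asymp\ell^{-3/7}d^{10/7}v^{9/7}R^{-2/7},\qquad
c\Big(\frac vR\Big)^{9/7}\Big(\frac d\ell\Big)^{3/7}\Id\le\nabla^2\phi_0\le C\frac{\phi_0}{d^2}\,\Id .
\end{equation}
For $\ell\le r\le d_0$, H\"older's inequality and (\ref{two}) give
$$\int_{\Gamma_r}\phi_0^2\,ds_r\le C\ell^{-6/7}r^{20/7}\int_{\Gamma_r}\Big(\frac{v^3}R\Big)^{4/7}(v^2)^{3/7}ds_r\le CQ\,\ell^{-6/7}r^{20/7}.$$
For $r<\ell$ the left side is at most its value at $r=\ell$, because $\phi_0$ increases along normal rays. Consequently
\begin{equation}\label{norm}
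\int_{\{d\le d_0\}}\frac{\phi_0^2}{(d+\ell)^4}\,dx\le\frac{CQ}\ell+CQ\,\ell^{-6/7}\int_\ell^\infty r^{-8/7}dr\le\frac{CQ}\ell .
\end{equation}

\emph{Smoothing.} Choose the origin so that $K$ contains a disc $B(0,r_0)$, and let $t=1-\ell/r_0$. With a standard mollifier $\mu_\ell$ supported in $B(0,\ell)$, set
$$\phi(x)=(\phi_0*\mu_\ell)(tx).$$
There is $C_2$ such that $B(tx,\ell)\subset B(x,C_2\ell)$ for all $x\in\Omega$. We choose $\ell_0$ so small that $t\ge1/2$ and $C_2\ell_0\le1$. The function $\phi$ is smooth and convex. It vanishes on $K$, since $tK+B(0,\ell)\subset K$. Moreover
$$|\nabla^2\phi(x)|\le\frac C{\ell^2}\int_{B(tx,\ell)}\frac{\phi_0}{(d+\ell)^2}\,dx' .$$
This follows from (\ref{hess}) if $d(tx)\ge2\ell$, and by differentiating the mollifier otherwise. By Jensen's inequality, (\ref{norm}) and (\ref{sum}), we get $\|\nabla^2\phi\|^2\le C\,\CC(\ell,\eps)$.

\emph{Positivity.} Call $I_i$ bad if $M\rho>\bar R$ on all of $\Theta_i$. Let $\Gamma_b$ be the union of the projections $\Pi(I_i)$ of the bad arcs. It is empty if $\eps=0$. If $\eps>0$, then (\ref{weak}) gives
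$$|\Gamma_b|\le\int_{\{M\rho>\bar R\}}\rho\le\int_{\{\rho>\bar R\}}\rho+\bar R\,|\{M\rho>\bar R\}|\le C\int_{\{\rho>\bar R/2\}}\rho\le\frac{CQ}{\bar R^2}=C\eps\frac Q\ell .$$

Now let $x\in\Omega$, $d(x)\ge C_1\ell$ and $\Pi x\notin\Gamma_b$, where $C_1=C_0+2C_2+1$. The ray through $x$ meets an arc $I_i$ that is not bad, so $M\rho(\varphi)\le\bar R$ for some $\varphi\in\Theta_i$. By Theorem \ref{geom}(c), $\delta_\varphi(x)>C_2\ell$. Thus every $x'\in B(x,C_2\ell)$ satisfies $\varphi\in A(x')$, as well as $C_0\ell\le d(x')\le d_0$.

The mean $\langle\rho\rangle_{3A(x')}$ is at most $M\rho$ at every point of $A(x')$, and in particular at most $\bar R$. It is therefore at most $T$ on $A(x')$, and so at most $v(x')$. Theorem \ref{geom}(e) gives $R(x')\le Cv(x')$, and then $\nabla^2\phi_0(x')\ge c\,\Id$ by (\ref{hess}). Averaging in $x'$ gives the last assertion.
\end{proof}

\section{The energy law for a convex hole}

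We first turn the self-stress into a bound for the slope of the plate.

\begin{thm}\label{slope}
Let $K$ be convex, $0<\ell\le\ell_0$ and $0\le\eps\le1$. Then every $(u,w)\in U$ satisfies
$$\|\nabla w\|^2\le C\,\CC(\ell,\eps)^{1/2}\big(\|\gamma\|+\eps^{1/2}\|u\|_{L^2(\Gamma)}\big)+C\ell^2\|\nabla^2w\|^2 .$$
\end{thm}

\begin{proof}
Write $\CC=\CC(\ell,\eps)$ and recall that $\CC\ge c$. By (\ref{trace}), it is enough to bound $\int_\Gamma u\cdot n\,ds$ from above. Take $\phi$ and $\Gamma_b$ from Theorem \ref{stress}. First,
$$\int_{\Gamma_b}u\cdot n\,ds\le C(\eps\CC)^{1/2}\|u\|_{L^2(\Gamma)}.$$
Let the subscript $n$ denote components along the normal rays. For almost every $y\in\Gamma$,
\begin{equation}\label{ray}
u(y)\cdot n(y)=\int_0^\infty\big(\tfrac12w_n^2-\gamma_{nn}\big)(y+rn(y))\,dr .
\end{equation}
On almost every ray we also have, with $a=C_1\ell$,
$$\int_0^aw_n^2\,dr\le2\int_a^{2a}w_n^2\,dr+2a^2\int_0^{2a}w_{nn}^2\,dr .$$
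Both facts are clear for smooth fields. They extend by density, because $ds\,dr\le dx$. The stress $N=\cof\nabla^2\phi$ has the same eigenvalues as $\nabla^2\phi$. Hence
$$\int_{\Gamma\setminus\Gamma_b}u\cdot n\,ds\le C\|\gamma\|+C\ell^2\|\nabla^2w\|^2+C\int_\Omega N\nabla w\cdot\nabla w\,dx .$$
By (\ref{airy}), the last integral is at most $C\,\CC^{1/2}\|\gamma\|$.
\end{proof}

We are ready for the main result.

\begin{thm}\label{main}
Let $K$ be convex. For all $\lambda\ge1$ and $0\le\eps\le1$, the functional $J$ has a minimizer and $E(\lambda,\eps)\le C\lambda^2\CC(\lambda^{-1/2},\eps)$. Assume in addition that $p\ge p_0$ on $\Gamma$ for a constant $p_0>0$. Then there is $\lambda_0$ such that
$$E(\lambda,\eps)\asymp\lambda^2\,\CC(\lambda^{-1/2},\eps)\qquad\text{for all }\lambda\ge\lambda_0,\ 0\le\eps\le1 .$$
\end{thm}

\begin{proof}
Put $\ell=\lambda^{-1/2}$. Apply Theorem \ref{slope} with $\eta\ell$ in place of $\ell$, and insert the result in (\ref{low}). We fix $\eta\le\ell_0$ so small that the term $C\eta^2\|\nabla^2w\|^2$ is absorbed. Young's inequality and Theorem \ref{geom}(a) then give
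\begin{equation}\label{coercive}
J\ge c(\|\gamma\|^2+\|\nabla^2w\|^2)-C\lambda^2\CC(\ell,\eps).
\end{equation}
With Remark \ref{basic}, this proves the first assertion.

For the reverse bound we fold the plate next to each arc. We shall choose a large constant $\Lambda\ge1$, then a small constant $\alpha_*\le1/(100\Lambda)$, and then $\lambda_0$. Put $t=\Lambda\ell$.

Consider an arc with $\alpha_i\le\alpha_*$ and write $L=L_i$, so that $t/L\le\Lambda\alpha_*$. The arc $\Pi(I_i)\subset\Gamma$ has length $L(1-\alpha_i^2)$ and turns by at most $\alpha_i$. Place the origin at its midpoint, with the $x_2$ axis along an outer normal of $K$. Then $\Pi(I_i)$ contains the graph of a concave function $\psi:[-L/3,L/3]\to[-\ell,0]$. For large $\lambda$, the set
$$O_i=\{|x_1|<L/4,\ \psi(x_1)<x_2<t\}$$
lies in $\Omega$. Since $\Pi$ is $1$-Lipschitz and $2t<L/12$, it maps $O_i$ into the interior of the arc $\Pi(I_i)$. So non-overlapping arcs give disjoint sets $O_i$.

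Fix a non-zero $\omega\in C_c^\infty((-\frac14,\frac14)\times(0,1))$. For $a>0$ define, on $O_i$,
$$w=\pm\sqrt{at}\;\omega\Big(\frac{x_1}L,\frac{x_2}t\Big),\qquad u_2=\frac12\int_{x_2}^\infty w_{,2}^2\,dx_2',\qquad u_1=\int_{x_2}^\infty(u_{2,1}+w_{,1}w_{,2})\,dx_2' .$$
These functions vanish near the top and the sides of $O_i$, so their extension by zero belongs to $U$. By construction $\gamma_{12}=\gamma_{22}=0$. By scaling,
$$0\le u_2\le Ca,\qquad|u_1|\le\frac{Cat}L,\qquad|\gamma_{11}|\le\frac{Cat}{L^2},\qquad|\nabla^2w|^2\le\frac{Ca}{t^3},$$
and $\int_\Gamma u_2\,ds\ge caL$. On $\Pi(I_i)$ the $x_2$ component of $g$ is at least $p_0-C\alpha_*$. We choose the sign of $w$ so that the transverse loads do non-negative work. As $|O_i|\le Lt$, we obtain
$$J\le Ca^2L\big(\eps+\Lambda^3\ell^3L^{-4}\big)-\lambda aL\big(c-C\Lambda^{-2}-C\Lambda\alpha_*-C\Lambda\ell\big),$$
with $c,C$ independent of $\Lambda$ and $\alpha_*$. Choose $\Lambda$, $\alpha_*$ and $\lambda_0$ so that the last bracket is at least $c/2$. Minimizing in $a$ gives, with a new constant,
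$$J\le-c\lambda^2\frac{L_i}{\eps+\ell^3L_i^{-4}} .$$

There are at most $4\pi/\alpha_*$ arcs with $\alpha_i>\alpha_*$, and each contributes at most $\ell^2\alpha_*^{-5}$ to the sum in (\ref{sum}). For large $\lambda$ they carry less than half of that sum, and we discard them. If both $I_1$ and $I_q$ remain, we also discard the one with the smaller term. The remaining arcs carry at least a quarter of the sum. Their displacements live on disjoint sets, so their energies add. By (\ref{sum}), $E\ge c\lambda^2\CC(\ell,\eps)$.
\end{proof}

The last theorem of this section lists the possible behaviours. We denote by $\kappa$ the curvature of $\Gamma$, that is, the derivative of the normal angle with respect to arclength. It exists almost everywhere.

\begin{thm}\label{cases}
Let $K$ be convex and $p\ge p_0>0$. For large $\lambda$ and all $0\le\eps\le1$,
$$\frac{c\lambda^2}{\eps+\lambda^{-1/2}}\le E(\lambda,\eps)\le\frac{C\lambda^2}{\eps+\lambda^{-3/2}} .$$
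Moreover, the following statements hold.

{\rm(i)} If $\Gamma$ contains a segment, $E$ has the order of the upper bound. Otherwise $\lambda^{-7/2}E(\lambda,0)\to0$.

{\rm(ii)} If $\int_\Gamma\kappa^{-2}ds<\infty$, $E$ has the order of the lower bound. Otherwise $\lambda^{-5/2}E(\lambda,0)\to\infty$.

{\rm(iii)} If $K=\{|x_1|^m+|x_2|^m\le1\}$, then
$$E(\lambda,0)\asymp\begin{cases}\lambda^{5/2},&2\le m<5/2,\\ \lambda^{5/2}\log\lambda,&m=5/2,\\ \lambda^{7/2-5/(2m)},&m>5/2.\end{cases}$$
\end{thm}

\begin{proof}
The two bounds follow from Theorem \ref{main} and (\ref{sum}), since $\sum L_i\le C$. Write $I_i'=\Pi(I_i)$, so that $L_i=|I_i'|+\ell\alpha_i$, and note that
$$\CC(\ell,0)\asymp\ell^{-3}\sum_iL_i^5=\ell^{-1}\sum_iL_i^3\alpha_i^{-2}.$$

(i) A segment of $\Gamma$ gives an equal segment of $\Gamma_\ell$. The latter contains no $I_i$, because $\alpha_i>0$. It is thus covered by the boundedly many arcs through its endpoints, so $\max L_i\ge c$. One term of (\ref{sum}) then suffices. Conversely, suppose $\max L_i\ge c$ along a sequence $\ell\to0$. The corresponding arcs $I_i'$ turn by $O(\ell)$, and a subsequence converges to a segment of $\Gamma$. So if there is no segment, $\max L_i\to0$ and $\sum L_i^5\to0$.

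(ii) Since $\int_{I_i'}\kappa\,ds\le\alpha_i$, H\"older's inequality gives $|I_i'|^3\le\alpha_i^2\int_{I_i'}\kappa^{-2}ds$. Hence
\begin{equation}\label{curved}
\CC(\ell,0)\le\frac C\ell\Big(1+\int_\Gamma\kappa^{-2}ds\Big).
\end{equation}
As $\CC(\ell,\eps)\le\min(\CC(\ell,0),C/\eps)$, the first claim follows. Conversely, suppose $\ell\,\CC(\ell,0)$ is bounded along a sequence $\ell\to0$. Then $\max L_i\to0$. Wherever the normal angle is differentiable, the ratio $\alpha_i/|I_i'|$ for an arc containing the point tends to $\kappa$. By Fatou's lemma,
$$\int_\Gamma\kappa^{-2}ds\le\liminf\sum_i|I_i'|^3\alpha_i^{-2}<\infty .$$

(iii) Here $\kappa\asymp t^{m-2}$, where $t$ is the distance along $\Gamma$ to the nearest point on a coordinate axis. As $\kappa$ is bounded, $|I_i'|\asymp L_i$. So at every point of $I_i'$ we have $\ell=L_i\alpha_i\asymp L_i^2(t+L_i)^{m-2}$, that is,
$$L_i\asymp\ell^{1/2}(t+\ell^{1/m})^{1-m/2}.$$
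Therefore $\CC(\ell,0)\asymp\ell^{-1}\int_0^1(t+\ell^{1/m})^{4-2m}dt$, which gives the three cases.
\end{proof}

\begin{remark}\rm
The law $E\asymp\lambda^2/(\eps+\lambda^{-3/2})$ also holds for a rectangle that is clamped on three sides and carries the springs and the pressure on the fourth. For the upper bound on $E$, attach a square hole to the fourth side and extend displacements and loads by zero. For the lower bound, use one fold as above, with $L$ the length of that side.
\end{remark}

\section{An exact limit for a smooth hole}

In this section we identify the non-linear spring to which a smooth curved rim is equivalent.

For $\beta\in W^{1,2}(0,\infty)$ let $B_\beta(z)=\frac12\int_z^\infty\beta^2$, and define the universal constant
$$c_0=\inf\Big\{\frac12\int_0^\infty(B_\beta^2+\beta'^2)\,dz\;:\;B_\beta(0)=1\Big\}.$$
For $a,b>0$, the substitution $\beta(z)=(b/z_0)^{1/2}\beta_0(z/z_0)$, with $z_0=(D/(ab))^{1/3}$, shows that
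\begin{equation}\label{scale}
\inf\Big\{\frac12\int_0^\infty(aB_\beta^2+D\beta'^2)\,dz\;:\;B_\beta(0)=b\Big\}=c_0\,a^{2/3}D^{1/3}b^{5/3}.
\end{equation}
The identity is trivial for $b=0$.

\begin{remark}\label{const}\rm
We have $0.40<c_0<0.44$. The upper bound comes from $\beta=(4/3)^{1/2}\operatorname{sech}(2z/3)$. For the lower bound put $X=\|\beta'\|_{L^2}$. Then $-B_\beta'=\beta^2/2\le(2B_\beta)^{1/2}X$, so that
$$\frac25=-\int_0^\infty B_\beta^{3/2}B_\beta'\,dz\le\sqrt2\,X\int_0^\infty B_\beta^2\,dz .$$
Minimizing in $X$ gives $c_0\ge\frac32\,50^{-1/3}$. Cutting off $\beta$ at infinity decreases $B_\beta$, so the infimum may be restricted to $\beta\in C_c^\infty([0,\infty))$.
\end{remark}

\begin{thm}\label{limit}
Let $K$ be convex, with $\Gamma$ of class $C^\infty$ and $\kappa>0$. Let $g$ be continuous, with no sign condition on $p$. Suppose $\lambda\to\infty$ and $\lambda^{1/2}\eps\to\sigma\in[0,\infty)$, and put $k=c_0(Y^2D\kappa^4)^{1/3}$. Then
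\begin{equation}\label{lim}
\lambda^{-5/2}\min_UJ\longrightarrow\int_\Gamma\min_{b\ge0}\big\{k\,b^{5/3}+\sigma b^2-p\,b\big\}\,ds .
\end{equation}
If $b_*(s)$ denotes the minimizing value of $b$, then the minimizers of $J$ satisfy $\lambda^{-3/2}u\rightharpoonup b_*n$ weakly as measures on $\Gamma$. In particular,
$$\lim_{\lambda\to\infty}\frac{E(\lambda,0)}{\lambda^{5/2}}=\frac25\Big(\frac3{5c_0}\Big)^{3/2}\frac1{Y\sqrt D}\int_\Gamma\frac{p_+^{5/2}}{\kappa^2}\,ds .$$
\end{thm}

\begin{proof}
Put $\ell=\lambda^{-1/2}$. We use coordinates $x=y(s)+rn(s)$ and $z=r/\ell$, where $y(s)$ parametrizes $\Gamma$ by arclength and $\tau=y'$. Then $n'=\kappa\tau$, $\tau'=-\kappa n$ and $dx=(1+\kappa r)\,ds\,dr$. The subscripts $\tau,n$ denote components of gradients, Hessians and strains in this frame. Note that
\begin{equation}\label{young}
H\gamma:\gamma\ge Y\gamma_{\tau\tau}^2,
\end{equation}
with equality when $\gamma_{nn}=-\nu\gamma_{\tau\tau}$ and $\gamma_{\tau n}=0$.

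\emph{The upper bound.} Take a smooth $b>0$ on $\Gamma$ and $\beta_0\in C_c^\infty([0,\infty))$ with $B_{\beta_0}(0)=1$. For each $s$, rescale $\beta_0$ as in (\ref{scale}), with $a=Y\kappa(s)^2$ and $b=b(s)$. This gives a smooth $\beta(s,z)$ of compact support. Set
$$B=\frac12\int_z^\infty\beta^2,\quad\omega=-\int_z^\infty\beta,\quad B_1=\nu\kappa\int_z^\infty B,\quad B_2=\int_z^\infty(\partial_sB+\beta\,\partial_s\omega),$$
$$w=\ell^{-1}\omega,\qquad u=(\ell^{-3}B+\ell^{-2}B_1)\,n+\ell^{-2}B_2\,\tau .$$
These fields are supported in $\{r\le C\ell\}$. Differentiation gives
$$\gamma=\ell^{-3}\kappa B\,(\tau\otimes\tau-\nu\,n\otimes n)+O(\ell^{-2}),\qquad\nabla^2w=\ell^{-3}\partial_z\beta\;n\otimes n+O(\ell^{-2}).$$
Hence
$$\ell^5J\to\int_\Gamma\Big(\frac12\int_0^\infty\big(Y\kappa^2B^2+D(\partial_z\beta)^2\big)dz+\sigma b^2-pb\Big)ds .$$
We let $\beta_0$ run through a minimizing sequence for $c_0$, and let $b$ tend uniformly to the continuous function $b_*$. This proves the upper bound in (\ref{lim}).

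\emph{Estimates for minimizers.} Now let $(u,w)$ minimize $J$, so that $J\le0$. By (\ref{coercive}), (\ref{curved}) and Theorem \ref{slope} with $\eps=0$,
\begin{equation}\label{ap1}
\|\gamma\|+\|\nabla^2w\|\le C\ell^{-5/2},\qquad\|\nabla w\|^2\le C\ell^{-3}.
\end{equation}
For $\phi=r^2/2$ we have $N=\tau\otimes\tau+\frac{\kappa r}{1+\kappa r}n\otimes n$. So (\ref{airy}) and (\ref{ap1}) give
\begin{equation}\label{ap2}
\int_\Omega(w_\tau^2+rw_n^2)\,dx\le C\ell^{-5/2},\qquad\int_\Omega|w_\tau w_n|\,dx\le C\ell^{-11/4}.
\end{equation}

We show that only the pressure contributes to the limit. The transverse part of $F$ is $O(\ell^{-3/2})$. By (\ref{bd}), $\ell^3u$ is bounded in $L^2(\Omega)$ and in $L^1(\Gamma)$. For small $\delta>0$, the same inequality on $\Omega\cap\{r>\delta\}$, together with (\ref{ap2}), shows that $\ell^3u\to0$ in $L^2$ on that set. So $\ell^3u\to0$ in $L^1(\Omega)$. For a smooth function $\psi(s)$ and $S=\psi(\tau\otimes n+n\otimes\tau)$,
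$$\int_\Gamma\psi\,u\cdot\tau\,ds=-\int_\Omega\big(S:\gamma-\psi\,w_\tau w_n+u\cdot\operatorname{div}S\big)dx=o(\ell^{-3}).$$
By uniform approximation, the left side is also $o(\ell^{-3})$ for $\psi=g\cdot\tau$.

Define $\beta_\ell(s,z)=\ell^2w_n(s,\ell z)$ and $b_\ell(s)=\frac12\int_0^\infty\beta_\ell^2\,dz$. By (\ref{ap1}), both $\beta_\ell$ and $\partial_z\beta_\ell$ are bounded in $L^2(ds\,dz)$. From (\ref{ray}) and the previous paragraph,
\begin{equation}\label{work}
\ell^3u\cdot n-b_\ell\to0\ \text{ in }L^2(\Gamma),\qquad\ell^5\lambda F=\int_\Gamma p\,b_\ell\,ds+o(1).
\end{equation}

\emph{Localization.} Take a sequence along which $\ell^5\min J$ tends to its lower limit. Fix a finite smooth partition of unity on $\Gamma$, and let $\chi\ge0$ be one of its non-zero members. The functions
$$\bar\beta_\ell(z)=\Big(\int_\Gamma\chi\beta_\ell^2\,ds\Big)^{1/2}$$
are bounded in $W^{1,2}(0,\infty)$. Along a subsequence they converge, weakly and locally uniformly, to some $\bar\beta$. We may also assume that $\int_\Gamma\chi b_\ell\,ds=B_{\bar\beta_\ell}(0)$ tends to a number $m$. Then $B_{\bar\beta_\ell}\to B_{\bar\beta}+m_\infty$ locally uniformly, where $m_\infty=m-B_{\bar\beta}(0)\ge0$.

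\emph{The membrane energy.} Let $0\le\zeta\in C_c^\infty(0,\infty)$, and let $G''=\zeta$ with $G(0)=G'(0)=0$. Take $\phi=\ell\chi\kappa^{-1}G(r/\ell)$. Since $|\ell G(r/\ell)|\le Cr$, its stress satisfies
$$N_{\tau\tau}=\frac{\chi\zeta(z)}{\kappa\ell}\ge0,\qquad N_{nn}=\chi G'(z)+O(r),\qquad N_{\tau n}=O(1).$$
Multiply (\ref{airy}) by $\ell^3$ and drop the non-negative term containing $N_{\tau\tau}w_\tau^2$. By (\ref{ap1}) and (\ref{ap2}),
$$\ell^2\int_\Omega\frac{\chi\zeta}\kappa\gamma_{\tau\tau}\,dx\ge\frac12\int_0^\infty G'\bar\beta_\ell^2\,dz-o(1)=\int_0^\infty\zeta B_{\bar\beta_\ell}\,dz-o(1).$$
We apply the Cauchy-Schwarz inequality and (\ref{young}), pass to the limit, and take the supremum over $\zeta$. This gives
\begin{equation}\label{mem}
\liminf\ell^5\int_\Omega\chi\,H\gamma:\gamma\,dx\ge\frac Y{\int_\Gamma\chi\kappa^{-2}ds}\int_0^\infty(B_{\bar\beta}+m_\infty)^2dz .
\end{equation}
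The left side is finite. Hence $m_\infty=0$, that is, $B_{\bar\beta}(0)=m$.

\emph{The bending energy.} For $\xi\in C_c^\infty(0,\infty)$ let $Z=\ell^{-1}\xi(z)w_n\,n\otimes n$. We use $dx\ge ds\,dr$ and then $h\nabla^2w:\nabla^2w\ge2h\nabla^2w:Z-hZ:Z$, to get
\begin{align*}
\ell^5\int_\Omega\chi\,h\nabla^2w:\nabla^2w\,dx\ge{}&D\int_0^\infty\big(2\xi\bar\beta_\ell\bar\beta_\ell'-\xi^2\bar\beta_\ell^2\big)dz\\
&+2\nu D\ell^4\iint\chi\xi\,w_nw_{\tau\tau}\,ds\,dr .
\end{align*}
We have $(1+\kappa r)w_{\tau\tau}=\partial_sw_\tau+\kappa w_n$. After an integration by parts in $s$, the last term is bounded in modulus by
$$C\ell^4\big(\|\nabla w\|^2+\|w_\tau\|\,\|\nabla^2w\|\big)\le C\ell^{1/4}.$$
We pass to the limit and take the supremum over $\xi$. Since $\bar\beta'=0$ almost everywhere on $\{\bar\beta=0\}$,
\begin{equation}\label{bend}
\liminf\ell^5\int_\Omega\chi\,h\nabla^2w:\nabla^2w\,dx\ge D\int_0^\infty\bar\beta'^2\,dz .
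\end{equation}

\emph{The lower bound.} Write $m=b\int_\Gamma\chi\,ds$, with $b\ge0$. By (\ref{work}) and Jensen's inequality,
$$\liminf\ell^5\eps\int_\Gamma\chi|u|^2ds\ge\sigma b^2\int_\Gamma\chi\,ds .$$
Let $k_\chi$ be the minimum of $k$ and $p_\chi$ the maximum of $p$ on the support of $\chi$. We combine the last inequality with (\ref{scale}), (\ref{work}), (\ref{mem}) and (\ref{bend}), and sum over the partition:
$$\liminf\ell^5\min_UJ\ge\sum_\chi\Big(\int_\Gamma\chi\,ds\Big)\min_{b\ge0}\big\{k_\chi b^{5/3}+\sigma b^2-p_\chi b\big\}.$$
Refining the partition proves (\ref{lim}). For $\sigma=0$ the minimum is attained at $b_*=(3p_+/(5k))^{3/2}$ and equals $-\frac25p_+b_*$, which gives the formula for $E(\lambda,0)$.

\emph{The displacement.} Let $j(g)$ be the right side of (\ref{lim}), and let $\tilde g$ be continuous. Use the minimizer for $g$ as a competitor for the load $g+t\tilde g$, with $t\in\R$. By (\ref{lim}),
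$$\limsup\;t\,\ell^3\int_\Gamma\tilde g\cdot u\,ds\le j(g)-j(g+t\tilde g)=t\int_\Gamma b_*\,\tilde g\cdot n\,ds+o(t).$$
The expansion holds because the minimizing $b$ is unique and depends continuously on $p$. Dividing by $t$ and letting $t\to0$ from either side, we obtain $\ell^3u\rightharpoonup b_*n$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ba} J.-F. Babadjian, {\it Traces of functions of bounded deformation}, Indiana Univ. Math. J. 64 (2015), 1271-1290.

\bibitem{BL} I. B\'ar\'any and D.G. Larman, {\it Convex bodies, economic cap coverings, random polytopes}, Mathematika 35 (1988), 274-291.

\bibitem{Bo} F.S. Botelho, {\it A convex dual variational formulation for non-convex optimization applied to a non-linear model of plates}, arXiv:2109.01662 (2021).

\bibitem{Br} M.E. Brewster, {\it Asymptotic Analysis of Thin Plates Under Normal Load and Horizontal Edge Thrust}, Ph.D. thesis, California Institute of Technology (1987).

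\bibitem{CD} P.G. Ciarlet and P. Destuynder, {\it A justification of a nonlinear model in plate theory}, Comput. Methods Appl. Mech. Engrg. 17/18 (1979), 227-258.

\bibitem{CR} R.R. Coifman and R. Rochberg, {\it Another characterization of BMO}, Proc. Amer. Math. Soc. 79 (1980), 249-254.

\bibitem{CW} R. Connelly and W. Whiteley, {\it Second-order rigidity and prestress stability for tensegrity frameworks}, SIAM J. Discrete Math. 9 (1996), 453-491.

\bibitem{FS} K.O. Friedrichs and J.J. Stoker, {\it The non-linear boundary value problem of the buckled plate}, Amer. J. Math. 63 (1941), 839-888.

\bibitem{GM} T.H. Giang and C. Mardare, {\it An improved existence theorem for rigid nonlinearly elastic plates}, arXiv:2511.14487 (2025).

\bibitem{GG} M. Giaquinta and E. Giusti, {\it Researches on the equilibrium of masonry structures}, Arch. Rational Mech. Anal. 88 (1985), 359-392.

\bibitem{MPT} F. Maddalena, D. Percivale and F. Tomarelli, {\it Variational problems for F\"oppl-von K\'arm\'an plates}, SIAM J. Math. Anal. 50 (2018), 251-282.

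\bibitem{MC} E.F. Masur and C.H. Chang, {\it Development of boundary layer in buckled plates}, J. Eng. Mech. Div. ASCE 90, No. 2 (1964), 33-50.

\bibitem{Ra} P. Rabier, {\it R\'esultats d'existence dans des mod\`eles non lin\'eaires de plaques}, C. R. Acad. Sci. Paris S\'er. A 289 (1979), 515-518.

\bibitem{St} E.M. Stein, {\it Singular Integrals and Differentiability Properties of Functions}, Princeton University Press (1970).

\bibitem{TS} R. Temam and G. Strang, {\it Functions of bounded deformation}, Arch. Rational Mech. Anal. 75 (1980), 7-21.

\bibitem{Ti} H. Tietze, {\it \"Uber Konvexheit im kleinen und im gro\ss en und \"uber gewisse den Punkten einer Menge zugeordnete Dimensionszahlen}, Math. Z. 28 (1928), 697-707.

\end{thebibliography}
\end{document}
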